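# Coordinated Multi-area Economic Dispatch in Logarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordination method for multi-area economic dispatch is presented whose iteration count is logarithmic in the number of critical regions. If area $i$ has $K_i$ regions and keeps a private list of them, the exact joint optimum is reached within $1+\sum_i\lceil\log_\beta K_i\rceil$ iterations, for any chosen $\beta>1$. The bound does not otherwise depend on the number of boundary variables or on the numerical data. It needs no step size, non-degeneracy, uniqueness, or local feasibility at every boundary state. With $N$ areas and $d$ boundary variables, at most $\beta(d+N)$ regions per iteration are sent on average, beyond the one per area used by critical region projection. Two lower bounds show that the iteration count has the optimal order, and that no method using only regions at requested boundary states can improve on a linear count.

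## I. Introduction

### A. Motivation

Neighboring system operators would like to schedule their tie-lines as a single operator would, without pooling their network and cost data. Every exchange with a coordinator takes time and discloses information. Both the number of exchanges and their content should therefore be small.

Guo, Tong, Wu, Zhang, and Sun [1] introduced critical region projection (CRP) for this purpose. Each area reports the critical region containing the current boundary state, together with its quadratic cost on that region. Their main result [1, Theorem 2] bounds the number of iterations by the number $K$ of nonempty intersections of local regions, where

$$\max_i K_i\le K\le\prod_i K_i .$$

It assumes a small enough step size, a unique optimum, and local problems that are feasible and non-degenerate at every boundary state. Since $K$ can be exponential in the number of constraints, we ask how many iterations are really needed.

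### B. Related Works

Finite convergence is also known for marginal equivalent decomposition [2] and, with linear costs, for critical region exploration [3]. Degeneracy in the latter method is treated in [4]. These guarantees rest on the finiteness of the set of regions or active sets. Equivalent projection [5] avoids iteration by sending a complete projected model of each area. Precomputed parametric solutions are used for coordination in [6] and to generate affine Benders cuts in [7].

The closest complexity results concern convex programs with $\nu$ variables and $m$ explicit constraints. Clarkson's reweighting algorithm [8], [9] takes $O(\nu\log m)$ iterations in expectation and samples $O(\nu^2)$ constraints in each. Assadi, Karpov, and Zhang [10] give a distributed version. For linear programs it takes $O(\nu r)$ rounds and samples $\tilde O(\nu^2m^{1/r})$ constraints in each. They also prove a lower bound for two parties in dimension two.

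Our method uses Clarkson's principle of promoting repeatedly violated constraints, implemented with random thresholds as in online covering [11]. The message bound adapts the argument of Gärtner and Welzl [12], [9] that relates violated constraints to essential ones. The main lower bound combines nested constructions in the style of [13], [10] with pointer chasing and the Ramsey technique of [14], [15].

### C. Summary of Contributions

We convert each critical region into a convex lower bound on the area's cost, valid at all boundary states. We then show that *one region per area* certifies the optimum, in any dimension and under any degeneracy. A random threshold rule brings these regions to the coordinator quickly.

For two areas and $\beta=2$, the guarantees compare as follows. The last two rows use lists, and their region counts are expectations.

| Method | Iterations | Regions sent |
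|---|---|---|
| CRP [1] | at most $K$ | $O(K)$ |
| Clarkson's algorithm applied to our Lemma 1 | $O(d\log K)$, expected | $O(d^3\log K)$ |
| Theorem 1 | at most $1+\lceil\log_2K_1\rceil+\lceil\log_2K_2\rceil$ | $O(d\log K)$ |

The gain has two costs. The areas compute regions in advance, and the coordinator solves a second-order cone program in place of a quadratic program (QP). Without lists, the method is still exact and takes at most $1+\sum_i(K_i-1)$ iterations.

Section II gives the decomposition, Section III the method, and Section IV its analysis. Section V proves the lower bounds. Arithmetic is exact throughout.

## II. Problem Decomposition

### A. Joint Economic Dispatch Model

Let $\theta\in\mathbb R^d$ collect the boundary phase angles, and let $\Theta$ be the set allowed by the boundary constraints. After internal angles are eliminated as in [1], the optimal cost of area $i$ is

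$$J_i(\theta)=\min_g\{g^TA_ig+b_i^Tg:\ E_ig+\bar E_i\theta+e_i\le0\},\tag{1}$$

with $J_i(\theta)=+\infty$ if (1) is infeasible. Some rows may be equalities. These are always active and have multipliers of either sign.

The joint economic dispatch (JED) is

$$J^*=\min_{\theta\in\Theta}J(\theta),\qquad J=\sum_{i=1}^NJ_i.\tag{2}$$

We assume only the following.

**A1)** $\Theta$ is a polytope, generation limits are finite, and $A_i\succeq0$.

**A2)** Problem (2) is feasible.

Each $J_i$ is then closed and convex, with a polyhedral domain. Let $\theta^*$ be the solution of (2) with least Euclidean norm.

We call an instance *regular* if every $A_i\succ0$ and, at every $\theta\in\Theta$, each problem (1) is feasible with linearly independent active constraints at its solution. This is the setting of [1].

### B. Local Optimization

A vector $\pi$ belongs to $\partial J_i(x)$ exactly when an optimal pair $(g,x)$ minimizes the cost minus $\pi^T\theta$ over all pairs $(g,\theta)$ feasible in (1). Since the constraints are linear, this is equivalent to the existence of $g$ and $\mu$ with

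$$\begin{gathered}2A_ig+b_i+E_i^T\mu=0,\qquad \pi=\bar E_i^T\mu,\\ 0\le\mu\ \perp\ E_ig+\bar E_ix+e_i\le0 .\end{gathered}\tag{3}$$

In particular, $\partial J_i(x)$ is nonempty whenever $J_i(x)$ is finite.

Fix a set $\mathcal A$ of rows. Its *cell* $\Gamma$ consists of the pairs $(x,\pi)$, with $x\in\Theta$, for which (3) has a solution with the rows in $\mathcal A$ tight and all other multipliers zero. A cell is a polyhedron. Its projection $P$ on the $x$-space is a closed critical region, on which $J_i$ agrees with a quadratic $q$. Sending a cell means sending $\Gamma$ and $q$.

For a regular instance, $\Gamma=\{(x,\nabla q(x)):x\in P\}$. A cell is then just the message of CRP, with the constant term of $q$ included.

Let $\mathcal C_i$ be any family of nonempty cells covering $\{(x,\pi):x\in\Theta,\ \pi\in\partial J_i(x)\}$, and put $K_i=|\mathcal C_i|$. For a regular instance we may take the critical regions of [1] that meet $\Theta$. If (1) has $m_i$ inequalities, then $K_i\le2^{m_i}$.

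For $\Gamma\in\mathcal C_i$, define the envelope of its tangent planes:

$$f_\Gamma(\theta)=\sup_{(x,\pi)\in\Gamma}\{q(x)+\pi^T(\theta-x)\}.\tag{4}$$

***Lemma 1:*** Each $f_\Gamma$ is closed and convex, and $J_i=\max_{\Gamma\in\mathcal C_i}f_\Gamma$ on $\Theta$.

*Proof:* The function $f_\Gamma$ is a supremum of affine minorants of $J_i$. If $\theta\in\Theta$ and $J_i(\theta)$ is finite, some cell contains a pair $(\theta,\pi)$, and this cell gives equality.

Suppose $\theta\in\Theta$ and $J_i(\theta)=+\infty$. Let $x$ be the projection of $\theta$ onto $\Theta\cap\operatorname{dom}J_i$, which is nonempty by A2. Both sets are polyhedra, so $\theta-x=\xi+\zeta$ with $\xi$ normal to $\Theta$ and $\zeta$ normal to $\operatorname{dom}J_i$ at $x$. Since $\xi^T(\theta-x)\le0$, we have $\zeta^T(\theta-x)>0$.

Take $\pi\in\partial J_i(x)$. Then $\pi+k\zeta\in\partial J_i(x)$ for every positive integer $k$. One cell contains infinitely many of the pairs $(x,\pi+k\zeta)$, and for this cell $f_\Gamma(\theta)=+\infty$. $\square$

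### C. Coordinator's Optimization

Write $y=(\theta,z)\in\mathbb R^{d+N}$, where $z_i$ estimates the cost of area $i$. A cell $\Gamma\in\mathcal C_i$ defines the convex set

$$C_\Gamma=\{(\theta,z):\theta\in\Theta,\ z_i\ge f_\Gamma(\theta)\}.$$

We say that $y$ *violates* $\Gamma$ if $y\notin C_\Gamma$.

Given a set $S$ containing at least one cell of each area, the coordinator solves

$$\operatorname{lexmin}\ \phi(y)=\Big(\sum_iz_i,\ \|\theta\|^2\Big)\quad\text{subject to }y\in\bigcap_{\Gamma\in S}C_\Gamma .\tag{5}$$

Thus the norm only breaks ties. Put $F_i=\max_{\Gamma\in S\cap\mathcal C_i}f_\Gamma$. The function $\sum_iF_i$ is closed, convex, and finite somewhere on the compact set $\Theta$. Hence (5) has a unique solution $y(S)$, in which $\theta$ is the least-norm minimizer of $\sum_iF_i$ and $z_i=F_i(\theta)$.

By Lemma 1, the solution with all cells present is

$$y^*=(\theta^*,J_1(\theta^*),\dots,J_N(\theta^*)).$$

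## III. Proposed Method

### A. Architecture and General Approach

The coordinator keeps every cell it receives and broadcasts the solution of (5). Each area replies with a cell for the broadcast state, as in CRP. It also counts how often each cell on its list has been violated, and releases a cell when its count reaches a random threshold.

Every broadcast short of the optimum violates one of $N$ fixed cells, so these cells are released soon. The thresholds are distributed so that few others are released with them.

### B. Local Sub-problems

Fix $\beta>1$. Area $i$ starts with an arbitrary list $L_i\subseteq\mathcal C_i$. If the list is nonempty, put

$$H_i=\max\{1,\lceil\log_\beta|L_i|\rceil\}.$$

For each listed cell, the area independently draws a threshold $\tau_\Gamma\in\{1,\dots,H_i\}$ with

$$\Pr(\tau_\Gamma\le j)=\beta^{\,j-H_i},\qquad j=1,\dots,H_i.\tag{6}$$

The *current cell* of area $i$ at $\theta$ is a cell with $f_\Gamma(\theta)=J_i(\theta)$, selected by a fixed rule depending only on $\theta$. It exists by Lemma 1. When (1) is feasible, any cell whose region contains $\theta$ will do.

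On receiving $y=(\theta,z)$, the area sends:

1. its current cell at $\theta$;
2. every $\Gamma\in L_i$ that is now violated for the $\tau_\Gamma$-th time.

Cells of the second kind are said to be *released*.

### C. The Coordinator's Problem

Let $S_1$ consist of the $N$ current cells at a fixed initial state in $\Theta$. Iteration $t=1,2,\dots$ proceeds as follows.

1. Compute and broadcast $y_t=y(S_t)$, and collect the replies.
2. If $y_t$ violates none of the $N$ current cells, stop and output its boundary state $\theta_t$.
3. Otherwise, add the received cells to $S_t$ to form $S_{t+1}$.

Each area obtains its final dispatch by solving (1) at the output.

## IV. Performance Analysis

### A. Logarithmic Convergence and Optimality

***Theorem 1:*** Under A1 and A2 there are cells $\Gamma_i^*\in\mathcal C_i$, $i=1,\dots,N$, such that the following holds for all lists and all $\beta>1$.

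i) For every outcome of the thresholds, the method outputs $\theta^*$ after $T\le1+\sum_iT_i$ iterations. Here $T_i=\min\{H_i,K_i-1\}$ if $\Gamma_i^*\in L_i$, and $T_i=K_i-1$ otherwise. In particular, complete lists give

$$T\le1+\sum_{i=1}^N\lceil\log_\beta K_i\rceil .\tag{7}$$

ii) The expected total number of released cells is at most $\beta(d+N)\,\mathbb E[T]$.

iii) For a regular instance, also $T\le K$, where $K$ counts the $N$-tuples of local regions with nonempty intersection.

For example, two areas with a million regions each need at most 41 iterations with $\beta=2$, and at most 7 with $\beta=100$. For $\beta=2$, the bound (7) never exceeds $1+\sum_im_i$.

The proof uses two lemmas.

***Lemma 2:*** There are cells $\Gamma_i^*\in\mathcal C_i$ with $y(\{\Gamma_1^*,\dots,\Gamma_N^*\})=y^*$.

*Proof:* For $\varepsilon>0$, let $\theta_\varepsilon$ minimize $J+\varepsilon\|\cdot\|^2$ on $\Theta$. This is a convex QP in $(g_1,\dots,g_N,\theta)$. Its KKT conditions and (3) give $\pi_i\in\partial J_i(\theta_\varepsilon)$ such that

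$$\Big(\sum_i\pi_i+2\varepsilon\theta_\varepsilon\Big)^T(\theta-\theta_\varepsilon)\ge0\qquad\text{for all }\theta\in\Theta.$$

For each $i$, choose a cell containing $(\theta_\varepsilon,\pi_i)$. Along some sequence $\varepsilon\to0$, the same tuple $(\Gamma_i^*)$ is chosen. Put $f=\sum_if_{\Gamma_i^*}$. By (4), the last inequality, and convexity of the squared norm,

$$f(\theta)+\varepsilon\|\theta\|^2\ \ge\ J(\theta_\varepsilon)+\varepsilon\|\theta_\varepsilon\|^2\ \ge\ J^*+\varepsilon\|\theta_\varepsilon\|^2\tag{8}$$

for all $\theta\in\Theta$ and all $\varepsilon$ in the sequence. Letting $\varepsilon\to0$ gives $f\ge J^*$ on $\Theta$.

Since $J(\theta_\varepsilon)\le J^*+\varepsilon\|\theta^*\|^2$, every limit point of $\theta_\varepsilon$ solves (2). Hence $\liminf\|\theta_\varepsilon\|\ge\|\theta^*\|$. If $f(\theta)=J^*$, then (8) gives $\|\theta\|\ge\|\theta_\varepsilon\|$, and so $\|\theta\|\ge\|\theta^*\|$.

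Thus $\phi\ge\phi(y^*)$ on $\bigcap_iC_{\Gamma_i^*}$. This set contains $y^*$, so uniqueness in (5) proves the claim. $\square$

For $S\supseteq S_1$, call a cell $\Gamma\in S\setminus S_1$ *essential* in $S$ if $y(S\setminus\{\Gamma\})\ne y(S)$.

***Lemma 3:*** At most $d+N$ cells are essential in $S$.

*Proof:* This is the standard Helly argument. The lexicographic sublevel set $W=\{y:\phi(y)<\phi(y(S))\}$ is convex and misses $\bigcap_{\Gamma\in S}C_\Gamma$. By Helly's theorem in $\mathbb R^{d+N}$, at most $d+N+1$ of these sets already have empty intersection. One of them is $W$, because all the others contain $y(S)$.

So at most $d+N$ cells suffice to exclude $W$. Removing any other cell leaves $y(S)$ optimal, and hence leaves the unique solution unchanged. $\square$

*Proof of Theorem 1:* i) If the stopping test is passed, then $z_i\ge J_i(\theta_t)$ for all $i$. In that case $y_t$ violates no cell, and $y_t=y^*$. Conversely, $y^*$ passes the test.

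Consider an iteration at which the method continues. We have $y_t\ne y^*$ and $\phi(y_t)\le\phi(y^*)$. By Lemma 2 and uniqueness in (5), $y_t$ violates some $\Gamma_i^*$.

It remains to count the violations of $\Gamma_i^*$. A cell that has been sent is never violated again. So if $\Gamma_i^*$ is listed, it is violated at most $H_i$ times.

Whether or not it is listed, each violation of $\Gamma_i^*$ implies $J_i(\theta_t)>z_i$. The current cell of area $i$ is then violated too, and is therefore new to the coordinator. This happens at most $K_i-1$ times. Summing over $i$ proves i).

ii) Cells of $S_1$ are never released. Fix $\Gamma\in L_i\setminus S_1$ and condition on all other thresholds. Define the *reference run* by setting $\tau_\Gamma=\infty$. In this run $\Gamma$ may still be sent as a current cell. The run is finite, since every iteration but the last adds a new cell.

Denote its iterates and sets by $y'_t$ and $S'_t$. Let $t_1<\dots<t_c$ be the iterations at which it violates $\Gamma$. The number $c$ does not depend on the actual threshold $\tau_\Gamma$. If $\tau_\Gamma>c$, the actual run equals the reference run and $\Gamma$ is not released.

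We claim that if $\tau_\Gamma=j\le c-1$, then $\Gamma$ is essential in some set $S_t$ of the actual run. Suppose it is not. We show by induction that

$$S_t\setminus\{\Gamma\}=S'_t\quad\text{and}\quad y_t=y'_t\qquad(t\le t_c).\tag{9}$$

Note that $\Gamma\notin S_t'$ for $t\le t_c$, because $y'_{t_c}$ violates it. The first equality holds at $t=1$. It implies the second, because $\Gamma$ is either absent from $S_t$ or not essential in it. Equal broadcasts give the same stopping decision, the same current cells, and the same releases of cells other than $\Gamma$. This gives the first equality at $t+1\le t_c$.

By (9), the actual run releases $\Gamma$ at iteration $t_j<t_c$ and violates it again at $t_c$. This is impossible, and the claim follows.

For every $c\ge0$, the distribution (6) satisfies

$$\Pr(\tau_\Gamma\le c)\le\Pr(\tau_\Gamma=1)+\beta\Pr(\tau_\Gamma\le c-1),$$

and $\Pr(\tau_\Gamma=1)\le\beta/|L_i|$. Averaging over the other thresholds gives

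$$\Pr(\Gamma\text{ is released})\le\frac{\beta}{|L_i|}+\beta\Pr(\Gamma\text{ is essential in some }S_t).$$

No cell is essential in $S_1$. By Lemma 3, at most $(d+N)(T-1)$ cells are ever essential. Summing over listed cells bounds the expected number of releases by

$$\beta N+\beta(d+N)(\mathbb E[T]-1)\le\beta(d+N)\,\mathbb E[T].$$

iii) For a regular instance, select current cells whose regions contain $\theta_t$. They form one of the $K$ tuples. If this tuple was sent earlier, including at initialization, none of its cells is violated and the method stops. Hence it continues at most $K-1$ times. $\square$

### B. Computation/Communication Costs

*Local computation.* The list is computed once, without communication. On a cell, $\pi^Tx-q(x)$ equals the convex conjugate of $J_i$ at $\pi$. Evaluating (4) is therefore a convex QP in at most $2d$ variables. The violation tests for different cells can run in parallel.

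*Coordinator's computation.* By QP duality, the sets $C_\Gamma$ are second-order cone representable. Problem (5) involves only the cells received so far. Each iteration also yields the bounds $\sum_iz_i\le J^*\le J(\theta_t)$, so the method can be stopped early with a certified gap.

*Communication.* With complete lists and $\beta=2$, the expected total number of cells is

$$O\Big((d+N)\Big(1+\sum_i\log K_i\Big)\Big).$$

If an area may send only one cell per exchange, as in CRP, each reply can be spread over several exchanges. The same expression then bounds the expected number of exchanges.

## V. Worst-case Systems

### A. A 2-area System Without Lists

The first result shows that the linear bound of [1] has the right order when regions are found only by solving local problems at chosen states.

***Theorem 2:*** For every $h\ge2$ there is a distribution over regular two-area systems with one tie-line and $K_1=K_2=6h+1$ with the following property. Any randomized method that learns the costs only from the current cells at $h-1$ adaptively chosen states outputs $\theta^*$ with probability at most $1/4$.

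*Proof:* Let $\psi$ be the even continuous function that equals $-1$ on $[0,1]$, equals $1$ at $2$, vanishes on $[4,\infty)$, and is linear on $[1,2]$ and $[2,4]$. Its primitive $\Psi(x)=\int_0^x\psi$ equals $-x$ on $[-1,1]$, vanishes outside $[-4,4]$, and has $|\Psi''|\le2$.

Put $r_t=(128h)^{-t}$. Draw $\delta_t$ independently and uniformly from $[0,r_t/4]$, and put $c_t=\delta_1+\dots+\delta_t$, with $c_0=0$. On $\Theta=[-1,1]$, give both areas the cost

$$G(\theta)=\frac{\theta^2}{2}+\sum_{t=1}^h\delta_tr_t\,\Psi\Big(\frac{\theta-c_{t-1}}{r_t}\Big).$$

Term $t+1$ of the sum is supported on $I_t=[c_t-4r_{t+1},c_t+4r_{t+1}]$. This interval lies inside $(c_{t-1}-r_t,c_{t-1}+r_t)$, where all earlier terms are affine. So $G$ is continuously differentiable, has $6h+1$ quadratic pieces, satisfies $1/2\le G''\le3/2$, and is minimized at $c_h$.

Up to a constant independent of the $\delta_t$, both $G$ and its reflection are dispatch costs of a single bus. Use one unit that never reaches a limit and whose supply has slope $1/2$ in the price. For each piece, add a unit of supply slope $1/G''-1/2$ that moves from zero to its upper limit along that piece. The first unit makes the instance regular.

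Fix the method's random choices. A piece containing a point outside $I_t$ is determined by $\delta_1,\dots,\delta_t$. As long as request $s$ has missed $I_s$ for all $s<t$, request $t$ is a function of $\delta_1,\dots,\delta_{t-1}$. The probability that the first hit occurs at request $t$ is therefore at most

$$\frac{8r_{t+1}}{r_t/4}=\frac1{4h}.$$

With probability at least $3/4$ there is no hit. The output is then a function of $\delta_1,\dots,\delta_{h-1}$, and such a function equals $c_h$ with probability zero. $\square$

### B. An $N$-area System With Unlimited Local Computation

A *$(T,B)$-protocol* runs for $T$ rounds. In each round, every area publishes any of its cells, with their indices. Every participant, including the coordinator, may also publish a symbol from a fixed finite alphabet of arbitrary size. Each message is drawn from a distribution that may depend arbitrarily on the sender's data and on all earlier rounds. Anything computed from published messages, such as $y(S)$, is available to everyone for free.

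At the end the coordinator outputs a state. The protocol *succeeds* if at most $BT$ cells were published in total and the output is within $1/4$ of $\theta^*$ in every coordinate.

***Theorem 3:*** Let $N$ be even, $B\ge N$ an integer, and $\bar K\ge(12B+1)^4$. There is a family of regular instances of (2), with a common $\Theta$, with $d=N/2$, and with all $K_i\le\bar K$, such that any $(T,B)$-protocol succeeding with probability at least $1/2$ on each of them has

$$T>\frac{N\log\bar K}{24\log(12B+1)}.\tag{10}$$

*Proof:* Put

$$n=N/2,\qquad D=12B+1,\qquad h=\Big\lfloor\frac{\log\bar K}{2\log D}\Big\rfloor,\qquad Q=D^h.$$

Then $h\ge2$, $Q^2\le\bar K$, and $h\ge\log\bar K/(3\log D)$. It suffices to show $T>nh/4$. Also put $\eta=Q^{-n}/4$ and $\Lambda=8Q/\eta$.

*Step 1: Local costs.* Let $v_1,\dots,v_{Q^2}$ be positive with $v_{l+1}\ge\Lambda v_l$, and let $v_{-1}=v_0=0$. For integers $0\le l<Q^2$ and $\rho\in[0,1]$, define

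$$G_v(l+\rho)=\tfrac12(v_{l-1}+v_l)+(v_l-v_{l-1})\rho+\tfrac12\kappa_l\rho^2,$$

where $\kappa_l=v_{l+1}-2v_l+v_{l-1}$. Since $v_{l+1}/2\le\kappa_l\le v_{l+1}$, the $\kappa_l$ are positive and increasing. The function $G_v$ is strictly convex and continuously differentiable on $[0,Q^2]$, and

$$0\le G_v'(p)\le v_l\ \ (p\le l),\qquad G_v'(p)\ge\tfrac{\eta}{2}v_{l+1}\ \ (p\ge l+\eta).\tag{11}$$

The value $G_v(p)$ is the cost of supplying $p$ from units $l=0,\dots,Q^2-1$ with costs $g_l^2/(2\sigma_l)$. Here $\sigma_l=1/\kappa_l-1/\kappa_{l+1}$, with $1/\kappa_{Q^2}=0$. Every unit but the last has upper limit $\sigma_lG_v'(l+1)$, and all other limits are slack. Indeed, on piece $l$ the units $j\ge l$ are free, and their supply slopes sum to $1/\kappa_l$. The last unit is always free, so this problem is regular.

Let $\Theta=[0,Q-1]^n$ and $\theta_0=0$. For each *stage* $s=1,\dots,n$, take two such sequences $v^s,w^s$ and set

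$$J_{2s-1}(\theta)=G_{v^s}(Q\theta_{s-1}+\theta_s),\qquad J_{2s}(\theta)=G_{w^s}(Q\theta_{s-1}+Q-\theta_s).$$

Each area has at most $Q^2$ cells. Each cell is determined by its index and at most three entries of the area's sequence.

*Step 2: Encoding a hidden vector.* We define words in the letters $\mathsf v,\mathsf w$. Let $W_0(0)=\mathsf{wv}$. For $k\ge1$, write $j=ca+j'$ with $a=D^{k-1}$, $0\le c<D$, and $0\le j'<a$, and let

$$W_k(j)=\mathsf v^{ca}\ \mathsf w^{(D-1-c)a}\ W_{k-1}(j')\ \mathsf v^{(D-1-c)a}\ \mathsf w^{ca}.$$

The word $W_h(j)$ has $Q$ letters of each kind. Give the letters $\mathsf v$ the addresses $0,\dots,Q-1$ from left to right, and the letters $\mathsf w$ the same addresses from right to left. Write addresses with $h$ digits in base $D$. The inner word consists exactly of the letters whose address has the same leading digit as $j$. Induction gives two properties.

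- **(W1)** The first half of $W_h(j)$ contains exactly $j$ letters $\mathsf v$.
- **(W2)** The position of a given letter with address $x$ is determined by the digits of $j$ up to and including the first one that differs from $x$, or by all of $j$ if $x=j$.

Fix a set $X$ of $NQ^2$ distinct powers of $\Lambda$. Given $u\in\{0,\dots,Q-1\}^n$, with $u_0=0$, distribute $X$ as follows. Stage 1 receives the largest $2Q^2$ numbers, stage 2 the next largest, and so on. Within stage $s$, sort the numbers increasingly and cut them into blocks $r=0,\dots,Q-1$ of length $2Q$. Assign the numbers in block $u_{s-1}$ to $v^s$ and $w^s$ according to $W_h(u_s)$. Use $W_h(0)$ in all other blocks.

*Step 3: The optimum determines $u$.* Put $\Delta_s=|\theta_s^*-u_s|$, so $\Delta_0=0$. We show that

$$\Delta_s<Q\Delta_{s-1}+\eta.\tag{12}$$

Drop the superscript $s$, and put $p=Qu_{s-1}+u_s$ and $p'=Qu_{s-1}+Q-u_s$. By (W1), the $p+p'$ smallest numbers of stage $s$ are $v_1,\dots,v_p,w_1,\dots,w_{p'}$. Thus $v_{p+1}\ge\Lambda w_{p'}$, and $w_{p'+1}\ge\Lambda v_p$ when $p'<Q^2$. Moreover,

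$$\frac{\partial J}{\partial\theta_s}=G_v'(Q\theta_{s-1}+\theta_s)-G_w'(Q\theta_{s-1}+Q-\theta_s)+R,$$

where $R$ comes from stage $s+1$. By (11), $R$ is nonnegative and at most $2Q/\Lambda$ times the smallest number of stage $s$.

Suppose $\theta_s^*-u_s\ge Q\Delta_{s-1}+\eta$. The two arguments are then at least $p+\eta$ and at most $p'$, respectively. By (11), the derivative is at least $v_{p+1}(\eta/2-1/\Lambda)>0$. Since $\theta_s^*>0$, this contradicts optimality.

Suppose $u_s-\theta_s^*\ge Q\Delta_{s-1}+\eta$. The arguments are then at most $p$ and at least $p'+\eta$, so $p'<Q^2$. The derivative is at most $w_{p'+1}((2Q+1)/\Lambda-\eta/2)<0$. Since $\theta_s^*<Q-1$, this again contradicts optimality.

This proves (12), and hence $\Delta_s<\eta Q^n=1/4$. Rounding a successful output therefore gives $u$.

*Step 4: Reduction to rank queries.* Fix a protocol as in the theorem. We choose $X$ so that the protocol can use little more than the order of the numbers.

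The *skeleton* of a history consists of its cell indices and symbols. There are finitely many skeletons. Given a participant and a skeleton, call a sequence entry *visible* if it belongs to that participant or determines a published cell. The distribution of the participant's next indices and symbol, or of the rounded output, is a function of the visible values. These values are specified by their set and their relative order.

For each choice of participant, skeleton, and relative order, color the sets of powers of $\Lambda$ of the appropriate size by this probability vector, rounded down to multiples of $\delta>0$. Give a separate color to sets that occur in no instance. These are finitely many colorings with finitely many colors. By the infinite Ramsey theorem, some infinite set of powers is monochromatic for all of them. Take $X$ inside it.

For each choice, replace the distributions that occur on $X$ by one representative. The number of steps and the number of possible messages in a skeleton do not depend on $\delta$. So for small $\delta$, the probability of recovering $u$ within the budget falls by at most $0.1$.

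The new protocol depends only on skeletons and relative orders. Each area's own entries are in a known order. Hence all the required relative orders are determined by the ranks in $X$ of the entries determining published cells.

We can therefore simulate the protocol by querying these ranks after each round, aborting if the cell budget is exceeded. Let $u$ be uniform and fix the random choices. This gives a deterministic strategy with $T$ batches and at most $3BT$ rank queries that finds $u$ with probability at least $0.4$.

*Step 5: Each batch reveals few digits.* Let $\omega$ be the string of the $nh$ base-$D$ digits of $u_1,\dots,u_n$. A query specifies a stage $s$, a block $r$, a letter, and an address $x$.

Consider a modified game in which a referee discloses a growing prefix of $\omega$. Suppose $\ell<nh$ digits are known at the start of a batch, and put $k=\lfloor\ell/h\rfloor+1$. Then $u_1,\dots,u_{k-1}$ are known. Treat the queries as follows.

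- If $s<k$, or if $s=k$ and $r\ne u_{k-1}$, the answer is already determined.
- If $s=k$ and $r=u_{k-1}$, associate with the query the digit string $(u_1,\dots,u_{k-1},x)$.
- If $s=k+1$, associate with it the string $(u_1,\dots,u_{k-1},r,x)$.
- If $s\ge k+2$, answer as though $r\ne u_{s-1}$.

The referee discloses at least one further digit. It continues until no associated string properly extends the disclosed prefix, or until $\omega$ is exhausted. By the block rule and (W2), the prefix then determines the correct answers to all queries with $s\le k+1$. Once $\omega$ is exhausted, later batches are answered correctly.

All answers are functions of the disclosed prefix, so the undisclosed digits remain independent and uniform. In a batch of $m$ queries, more than $j\ge1$ digits are disclosed only if the next $j$ digits match one of at most $m$ strings. This has probability at most $mD^{-j}$. The batch therefore discloses at most $1+m/(D-1)$ digits in expectation. The final prefix has expected length at most

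$$T+\frac{3BT}{D-1}=\frac{5T}{4}.$$

If some digit remains undisclosed, the output is correct with probability at most $1/D$.

A query with $s\ge k+2$ is answered wrongly only if $r=u_{s-1}$. This has probability $1/Q$, since $u_{s-1}$ is wholly undisclosed when the query is made. So the two games differ with probability at most $3BT/Q$. By Markov's inequality,

$$0.4\le\frac{5T}{4nh}+\frac1D+\frac{3BT}{Q}.$$

Suppose $T\le nh/4$. We have $D\ge25$, $n\le B/2$, and $hD^{-h}\le2D^{-2}$. The right side is then at most $5/16+1/25+1/192<0.4$, a contradiction. $\square$

***Corollary:*** Let $N$ be even, $d\ge N/2$, $B\ge9(d+N)^2$, and $\bar K\ge(12B+1)^4$. Consider all instances satisfying A1 and A2 with $K_i\le\bar K$. The least $T$ for which a $(T,B)$-protocol succeeds on each with probability at least $1/2$ is, up to absolute constant factors,

$$\frac{N\log\bar K}{\log B}.$$

For fixed $N$ and $d$, the same order holds for every $B\ge N$.

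*Proof:* The lower bound is Theorem 3, with unused coordinates fixed at zero.

For the upper bound, use complete lists and $\beta=B/(3(d+N))\ge\sqrt B$. By (7), the coordinator has computed $y^*$ after $T=1+N\lceil\log_\beta\bar K\rceil$ rounds, counting the initial one. At most $NT\le BT/3$ current cells are sent. By Theorem 1 ii) and Markov's inequality, at most $2BT/3$ cells are released with probability at least $1/2$.

For fixed $N$ and $d$, the remaining values of $B$ are bounded. Take $\beta=2$ and allow a constant factor more rounds. $\square$

### C. Discussions

For $N=2$, the instances of Theorem 3 are two buses joined by one tie-line. For larger $N$ they are instances of the model (1)–(2), and we do not claim that they arise from a DC network. Their coefficients span a very wide range, so the theorem does not exclude better bounds in terms of numerical precision.

Theorem 1 bounds communication, not running time. Complete lists can be large, although a list need only contain $\Gamma_i^*$ for the logarithmic bound to apply. By Theorem 2, areas that discover regions through individual dispatch solutions must compute a constant fraction of them in the worst case anyway. The method has not been tested numerically.

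## VI. Conclusion

When areas keep lists of their critical regions, exact multi-area dispatch takes at most $1+\sum_i\lceil\log_\beta K_i\rceil$ iterations, including for degenerate problems and linear costs. For a fixed number of areas and boundary variables, this order is optimal among methods that exchange regions. It is also optimal in the number of areas once the budget per round is at least $9(d+N)^2$ regions. Whether the factor $d$ in the number of transmitted regions can be removed remains open.
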